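\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\prox}{\mathrm{prox}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\textbf{Accelerated Proximal Splitting Algorithms:}\\ \textbf{A Short Proof of the Last-Iterate Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Condat, Malinovsky and Richt\'arik proved that, with decreasing stepsizes, the last iterate of the PD3O and PDDY algorithms satisfies $\|x^k-x^\star\|^2=O(1/k^2)$ on strongly convex problems. Their proof embeds the problem in a larger space and invokes the acceleration theorem of Davis and Yin. We derive both rates from one three-line inequality, applied once as it stands and once with the primal and dual spaces exchanged. The argument also removes two hypotheses for PDDY, corrects a factor in the explicit constants, and extends to the distributed algorithms.
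\end{abstract}

\section{Introduction}

We consider the convex optimization problem
\begin{equation}\label{eq:dist}
\minimize_{x\in\mathcal X}\ R(x)+\frac1M\sum_{m=1}^M\big(F_m(x)+H_m(K_mx)\big).
\end{equation}
Each $K_m:\mathcal X\to\mathcal U_m$ is a linear map between finite-dimensional real Hilbert spaces, each $F_m$ is convex with an $L_{F_m}$-Lipschitz gradient, and $R$ and the $H_m$ are proper, closed and convex.

The main theorem of Condat, Malinovsky and Richt\'arik \cite{cmr} is an acceleration result: under strong convexity, a suitable stepsize rule makes the squared distance from the last iterate to the solution decay as $O(1/k^2)$. It is stated for the PD3O algorithm in \cite[Theorem~3]{cmr}, for the PDDY algorithm in \cite[Theorem~4]{cmr}, and for their distributed forms in \cite[Theorems~7 and~10]{cmr}. We give a direct proof of these four statements. The objective-value rates for constant stepsizes in \cite{cmr} are a separate result, which we do not treat.

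\subsection{Contributions}

\begin{enumerate}
\item \textbf{One inequality for both algorithms:} In suitable variables, an iteration of either algorithm is a gradient step followed by the same prediction--correction step. Lemma~\ref{lem} bounds the latter in the ordinary product norm by expanding one square. The stepsize rule is exactly the condition for the two bounds to telescope.

\item \textbf{Weaker hypotheses:} For PDDY, strong convexity may come from $R$ alone, and the rate of the feasible iterate holds at the boundary value $\eta=\|K\|^2$ of the dual parameter. For distributed PD3O, the smaller threshold on $\eta$, stated in \cite{cmr} for identical $F_m$, is valid for arbitrary $F_m$. Only this last point needs an additional estimate.

\item \textbf{Corrected constants:} The acceleration theorems of \cite{cmr} assert that a constant $c_0$ exists, and we prove them in this form. The explicit bound given there lacks a factor $2$ and can fail. We prove the corrected bound and give a counterexample to the printed one.
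\end{enumerate}

\subsection{Related Work}

The PD3O algorithm is due to Yan \cite{yan}. The PDDY algorithm is due to Salim et al.\ \cite{salim}, and is an instance of the framework of Latafat and Patrinos \cite{afba}.

The proof in \cite{cmr} has three stages. Following O'Connor and Vandenberghe \cite{ov}, it introduces an operator $C$ with $KK^*+CC^*=\eta I$ and computes the proximity operators of a lifted problem. It then identifies each algorithm with a Davis--Yin iteration by eliminating the extra variables. Finally, it quotes \cite[Theorem~3.3]{dy}, which contains the convergence estimate. Our proof uses none of these stages. It does keep two ideas of Davis and Yin \cite{dy}: their stepsize rule, which extends that of Chambolle and Pock \cite{cp}, and their convex combination of strong monotonicity and cocoercivity in the gradient step.

The closest direct analyses are the following. Condat and Richt\'arik \cite{randprox} describe PDDY as a prediction--correction method and prove linear convergence, for constant stepsizes, with a weighted sum of squared primal and dual distances. Latafat, Freris and Patrinos \cite{tripd} use a block-diagonal metric for a related method. Lemma~\ref{lem} is an estimate of this known type. Condat, Gasanov and Richt\'arik \cite[Theorem~4.1]{smpm} obtain an $O(1/k^2)$ rate for a randomized method of PDDY type. They allow strong convexity in $R$, but use other stepsizes and no general linear operator. Li and Yan \cite{liyan} observed that PDDY is equivalent to PD3O applied to a dual problem, and our exchange of the two spaces is a form of this symmetry.

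The direct analyses of PD3O in \cite{yan,daiyan} use constant stepsizes and a seminorm built from $\eta I-KK^*$. We avoid this seminorm by cutting the PD3O iteration just before the gradient step, so that one estimate handles both algorithms with varying stepsizes. The recent accelerations in \cite{apapc,recipe} concern different algorithms.

\subsection{Organization of the paper}

Section~\ref{sec:three} states the results for $M=1$, and Section~\ref{sec:dist} describes the distributed setting. Section~\ref{sec:ex} contains the counterexample. The whole proof for $M=1$ is in Section~\ref{sec:proof}, and the distributed theorems are in Section~\ref{sec:distproof}.

\section{Three Functions and a Linear Operator}\label{sec:three}

For $M=1$, the problem reads
\begin{equation}\label{eq:pb}
\minimize_{x\in\mathcal X}\ F(x)+R(x)+H(Kx),
\end{equation}
where $K:\mathcal X\to\mathcal U$ and $\nabla F$ is $L_F$-Lipschitz, with $L_F>0$. For a convex function $G$, we write $G^*$ for its conjugate and $\mu_G\ge0$ for any number such that $G-\frac{\mu_G}{2}\|\cdot\|^2$ is convex. In particular, $\mu_G=0$ is always allowed, and $\mu_F\le L_F$. The standing assumption is that of \cite{cmr}.

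\begin{assumption}\label{ass}
There is a pair $(x^\star,u^\star)$ with $u^\star\in\partial H(Kx^\star)$ and $-\nabla F(x^\star)-K^*u^\star\in\partial R(x^\star)$.
\end{assumption}

We fix such a pair. If $\mu_F+\mu_R>0$, then $x^\star$ is the only solution of \eqref{eq:pb}.

\subsection{The Nonstationary PD3O and PDDY Algorithms}

Fix $\eta>0$ and positive stepsizes $(\gamma_k)_{k\ge0}$. From any $(q^0,u^0)$, the PD3O algorithm iterates
\begin{equation}\label{eq:pd3o}
\left\lfloor\begin{array}{l}
x^{k+1}=\prox_{\gamma_kR}\big(\gamma_k(q^k-K^*u^k)\big)\\[2pt]
q^{k+1}=\frac1{\gamma_{k+1}}x^{k+1}-\nabla F(x^{k+1})\\[2pt]
u^{k+1}=\prox_{H^*/(\gamma_{k+1}\eta)}\big(u^k+\frac1\eta K(\frac1{\gamma_k}x^{k+1}+q^{k+1}-q^k)\big).
\end{array}\right.
\end{equation}
From any $(x_R^0,u^0)$, the PDDY algorithm iterates
\begin{equation}\label{eq:pddy}
\left\lfloor\begin{array}{l}
u^{k+1}=\prox_{H^*/(\gamma_k\eta)}\big(u^k+\frac1{\gamma_k\eta}Kx_R^k\big)\\[2pt]
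x^{k+1}=x_R^k-\gamma_kK^*(u^{k+1}-u^k)\\[2pt]
x_R^{k+1}=\prox_{\gamma_{k+1}R}\big(x^{k+1}-\gamma_{k+1}\nabla F(x^{k+1})-\gamma_{k+1}K^*u^{k+1}\big).
\end{array}\right.
\end{equation}
Given $\kappa\in(0,1)$, put $\nu\coloneqq\kappa\mu_F$. The accelerated stepsizes are
\begin{equation}\label{eq:rule}
\gamma_1=\gamma_0,\qquad
\gamma_{k+1}=\frac{-\gamma_k^2\nu+\gamma_k\sqrt{(\gamma_k\nu)^2+1+2\gamma_k\mu_R}}{1+2\gamma_k\mu_R}\quad(k\ge1).
\end{equation}
We only use the quadratic equation of which $\gamma_{k+1}$ is the positive root:
\begin{equation}\label{eq:A}
A_{k+1}=\frac{1+2\gamma_k\mu_R}{\gamma_k^2}\quad(k\ge1),
\qquad\text{where}\quad A_k\coloneqq\frac{1-2\gamma_k\nu}{\gamma_k^2}.
\end{equation}

\subsection{Convergence Analysis}

\begin{theorem}[rate of accelerated PD3O]\label{th:pd3o}
Assume $\mu_F+\mu_R>0$, $\eta\ge\|K\|^2$, $\kappa\in(0,1)$ and $0<\gamma_0<2(1-\kappa)/L_F$, and use the stepsizes \eqref{eq:rule}. Then $k\gamma_k\to1/(\nu+\mu_R)$, and the iterates \eqref{eq:pd3o} satisfy, for all $k\ge1$,
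\begin{equation}\label{eq:rate}
\|x^k-x^\star\|^2\le\frac{\gamma_k^2}{1-2\gamma_k\nu}\,c=O(1/k^2),
\end{equation}
with
\[
c=A_1\|x^1-x^\star\|^2+\eta\Big\|u^0-u^\star+\tfrac1\eta K\big(\tfrac1{\gamma_0}x^1-q^0-\nabla F(x^\star)\big)\Big\|^2.
\]
\end{theorem}

\begin{theorem}[rate of accelerated PDDY]\label{th:pddy}
Under the same hypotheses, the iterates \eqref{eq:pddy} satisfy \eqref{eq:rate} and $\|x_R^k-x^\star\|^2\le2\gamma_k^2c=O(1/k^2)$ for all $k\ge1$, with
\[
c=A_1\|x^1-x^\star\|^2+(1+2\gamma_0\mu_R)\,\eta\|u^1-u^\star\|^2.
\]
\end{theorem}

Both theorems are proved in Section~\ref{sec:proof}. The denominator in \eqref{eq:rate} is positive: for $k\ge2$ by \eqref{eq:A}, and for $k=1$ because $2\gamma_0\nu\le2\gamma_0\kappa L_F<4\kappa(1-\kappa)\le1$.

\begin{remark}\label{rem:form}
Theorems~3 and~4 of \cite{cmr} assert that, for some $c_0>0$,
\begin{equation}\label{eq:printed}
\|x^{k+1}-x^\star\|^2\le\frac{\gamma_{k+1}^2}{1-\gamma_{k+1}\nu}\,c_0\qquad(k\ge1).
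\end{equation}
This follows from \eqref{eq:rate} for every $c_0\ge2c$. Indeed, \eqref{eq:A} gives $1/\gamma_{k+1}\ge\nu+1/\gamma_k\ge\nu+1/\gamma_1>3\nu$, so that $1-\gamma_{k+1}\nu\le2(1-2\gamma_{k+1}\nu)$.
\end{remark}

Choosing $\mu_R=0$ in Theorem~\ref{th:pddy} gives \cite[Theorem~4]{cmr}, without the condition $\eta>\|K\|^2$ imposed there for $x_R^k$. Choosing $F=0$ and $\mu_R>0$ accelerates the second form of the Chambolle--Pock algorithm, a case that the reduction in \cite{cmr} does not reach.

\section{Distributed Algorithms}\label{sec:dist}

We recall the product-space construction of \cite{cmr}. Choose weights $\omega_m>0$ with sum $1$, and equip $\mathcal X^M$ and $\mathcal U_1\times\dots\times\mathcal U_M$ with the inner products $\sum_m\omega_m\langle\cdot,\cdot\rangle$. Let $\mathcal S=\{(x,\dots,x):x\in\mathcal X\}$, let $\imath_{\mathcal S}$ be its indicator function, and set
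\begin{align*}
\widehat F(\hat x)&=\frac1M\sum_mF_m(x_m), & \widehat R(\hat x)&=R(x_1)+\imath_{\mathcal S}(\hat x),\\
\widehat H(\hat u)&=\frac1M\sum_mH_m(u_m), & \widehat K\hat x&=(K_mx_m)_m.
\end{align*}
Then \eqref{eq:dist} is an instance of \eqref{eq:pb}, for which we suppose that Assumption~\ref{ass} holds. The distributed PD3O and PDDY algorithms are \eqref{eq:pd3o} and \eqref{eq:pddy} applied to these data. (The listings in \cite{cmr} multiply the $m$th components of $q^k$ and $u^k$ by $M\omega_m$.) The constants of the product problem are
\begin{equation}\label{eq:hat}
L_{\widehat F}=\max_m\frac{L_{F_m}}{M\omega_m},\quad
\mu_{\widehat F}=\min_m\frac{\mu_{F_m}}{M\omega_m},\quad
\mu_{\widehat R}=\mu_R,\quad
\|\widehat K\|=\max_m\|K_m\|.
\end{equation}
Theorems~\ref{th:pd3o} and~\ref{th:pddy} therefore apply for every $M$. For PD3O, the primal iterates stay in $\mathcal S$, which allows the weaker hypotheses of Section~\ref{sec:distproof}.

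\section{An Example}\label{sec:ex}

Section~5 of \cite{cmr} specifies the constant in \eqref{eq:printed} for PD3O as
\begin{align*}
c_0={}&\frac{1-\gamma_0\nu}{\gamma_0^2}\|x^1-x^\star\|^2
+\big\|q^0-\tfrac1{\gamma_0}x^1-K^*(u^0-u^\star)+\nabla F(x^\star)\big\|^2\\
&+\eta\|u^0-u^\star\|^2-\|K^*(u^0-u^\star)\|^2.
\end{align*}
This value can be too small. On $\mathbb R$, take $K=\eta=1$, $F(x)=x^2/2$, $R=\imath_{[-1,1]}$ and $H=\imath_{\{0\}}$. Then $x^\star=u^\star=0$, $\mu_F=L_F=1$ and $\mu_R=0$. The parameters $\kappa=5/12$ and $\gamma_0=1$ are admissible and give $\gamma_2=2/3$. From $q^0=2$ and $u^0=0$, we compute
\[
x^1=1,\qquad q^1=0,\qquad u^1=-1,\qquad x^2=1.
\]
Here $c_0=19/12$, so \eqref{eq:printed} at $k=1$ would read $1\le38/39$. The bound \eqref{eq:rate} reads $1\le7/6$.

Replacing $\nu$ by $2\nu$ in both \eqref{eq:printed} and $c_0$ repairs the estimate. Theorem~\ref{th:pd3o} is at least as strong as the repaired estimate, since the repaired $c_0$ exceeds $c$ by $\|w\|^2-\|Kw\|^2/\eta\ge0$, where $w=q^0-x^1/\gamma_0+\nabla F(x^\star)$.

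\section{Derivation of the Rates}\label{sec:proof}

\subsection{The Prediction--Correction Step}

\begin{lemma}\label{lem}
Let $B$ be a linear map between real Hilbert spaces with $\|B\|\le1$, and let $\alpha,\beta\ge0$. If
\[
\langle p,a-B^*b\rangle\ge(1+\alpha)\|p\|^2,\qquad
\langle b',b+Bp\rangle\ge(1+\beta)\|b'\|^2,\qquad
a'=p-B^*(b'-b),
\]
then
\[
\|a'\|^2+(1+2\beta)\|b'\|^2\le\frac{\|a\|^2}{1+2\alpha}+\|b\|^2.
\]
\end{lemma}

\begin{proof}
Using $\|B^*\|\le1$, and then the two assumed inequalities,
\begin{align*}
\|a'\|^2&\le\|p\|^2-2\langle Bp,b'-b\rangle+\|b'-b\|^2\\
&=\|b\|^2+\big(\|b'\|^2-2\langle b',b+Bp\rangle\big)+\big(\|p\|^2+2\langle p,B^*b\rangle\big)\\
&\le\|b\|^2-(1+2\beta)\|b'\|^2+\big(2\langle p,a\rangle-(1+2\alpha)\|p\|^2\big).
\end{align*}
The last bracket is at most $\|a\|^2/(1+2\alpha)$.
\end{proof}

\subsection{Normalization and Standard Estimates}\label{sec:norm}

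We may assume that $\eta=1$, hence $\|K\|\le1$, by replacing $K$, $H$, $u^k$, $u^\star$ with $K/\sqrt\eta$, $H(\sqrt\eta\,\cdot)$, $\sqrt\eta\,u^k$, $\sqrt\eta\,u^\star$. Next, replace $F$, $R$, $H^*$ with
\[
F(x^\star+\cdot)-\langle\nabla F(x^\star),\cdot\rangle,\quad
R(x^\star+\cdot)+\langle\nabla F(x^\star)+K^*u^\star,\cdot\rangle,\quad
H^*(u^\star+\cdot)-\langle Kx^\star,\cdot\rangle.
\]
The errors $x^k-x^\star$, $x_R^k-x^\star$, $u^k-u^\star$ and $q^k-x^\star/\gamma_k+\nabla F(x^\star)$ obey \eqref{eq:pd3o} or \eqref{eq:pddy} for these new functions. By Assumption~\ref{ass}, we may thus suppose that \emph{$x^\star=0$, $u^\star=0$, and $F$, $R$, $H^*$ are all minimal at $0$}.

\paragraph{Proximal steps.} Let $G$ be $R$ or $H^*$, and let $p=\prox_{\tau G}(z)$. Since $z-p\in\tau\partial G(p)$ and $0\in\partial G(0)$, the $\mu_G$-strong monotonicity of $\partial G$ gives
\begin{equation}\label{eq:prox}
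\langle p,z\rangle\ge(1+\tau\mu_G)\|p\|^2.
\end{equation}
This inequality is preserved when $p$ and $z$ are both divided by $\gamma_k$.

\paragraph{Gradient step.} Let $g=\nabla F(x)$. Strong convexity gives $\langle g,x\rangle\ge\mu_F\|x\|^2$. The gradient of a convex $L_F$-smooth function is $1/L_F$-cocoercive \cite[Corollary~18.17]{bc}, so $\langle g,x\rangle\ge\|g\|^2/L_F$. Add these with weights $\kappa$ and $1-\kappa$. If $\gamma_k\le2(1-\kappa)/L_F$, we get $\langle g,x\rangle\ge\nu\|x\|^2+\frac{\gamma_k}2\|g\|^2$, that is,
\begin{equation}\label{eq:grad}
\|x/\gamma_k-\nabla F(x)\|^2\le A_k\|x\|^2.
\end{equation}

\paragraph{Stepsizes.} With $t_k=1/\gamma_k$, equation \eqref{eq:A} reads
\[
t_{k+1}^2-t_k^2=2\nu t_{k+1}+2\mu_Rt_k.
\]
So $t_k$ increases, and it tends to $\infty$ because the right side is at least $2(\nu+\mu_R)t_1>0$. Dividing by $t_{k+1}^2$ shows that $t_k/t_{k+1}\to1$. Dividing by $t_{k+1}+t_k$ then shows that $t_{k+1}-t_k\to\nu+\mu_R$. Hence $k\gamma_k\to1/(\nu+\mu_R)$. Since $\gamma_k\le\gamma_0$, inequality \eqref{eq:grad} holds for every $k$.

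\subsection{The PD3O Algorithm}\label{sec:pd3o}

\begin{proof}[Proof of Theorem~\ref{th:pd3o}]
For $k\ge0$, define
\[
v^{k+1}\coloneqq u^k+K(x^{k+1}/\gamma_k-q^k).
\]
For $k\ge1$, the two proximal steps of \eqref{eq:pd3o} become
\[
u^k=\prox_{H^*/\gamma_k}(v^k+Kq^k),\qquad
x^{k+1}=\prox_{\gamma_kR}\big(\gamma_k(q^k-K^*u^k)\big).
\]
By \eqref{eq:prox}, Lemma~\ref{lem} applies with
\[
B=-K^*,\quad (a,b,p,a',b')=(v^k,\,q^k,\,u^k,\,v^{k+1},\,x^{k+1}/\gamma_k),\quad(\alpha,\beta)=(0,\gamma_k\mu_R).
\]
Together with \eqref{eq:A} and \eqref{eq:grad}, it gives
\[
\|v^{k+1}\|^2+A_{k+1}\|x^{k+1}\|^2\le\|v^k\|^2+\|q^k\|^2\le\|v^k\|^2+A_k\|x^k\|^2.
\]
Therefore $A_k\|x^k\|^2\le\|v^1\|^2+A_1\|x^1\|^2=c$.
\end{proof}

\subsection{The PDDY Algorithm}

\begin{proof}[Proof of Theorem~\ref{th:pddy}]
For $k\ge1$, put $q^k=x^k/\gamma_k-\nabla F(x^k)$, so that $x_R^k=\prox_{\gamma_kR}\big(\gamma_k(q^k-K^*u^k)\big)$. By \eqref{eq:pddy} and \eqref{eq:prox}, Lemma~\ref{lem} applies with
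\[
B=K,\quad (a,b,p,a',b')=(q^k,\,u^k,\,x_R^k/\gamma_k,\,x^{k+1}/\gamma_k,\,u^{k+1}),\quad(\alpha,\beta)=(\gamma_k\mu_R,0).
\]
Multiply its conclusion by $s_k=1+2\gamma_k\mu_R$, and use \eqref{eq:A}, \eqref{eq:grad} and $s_{k+1}\le s_k$:
\[
A_{k+1}\|x^{k+1}\|^2+s_{k+1}\|u^{k+1}\|^2\le\|q^k\|^2+s_k\|u^k\|^2\le A_k\|x^k\|^2+s_k\|u^k\|^2.
\]
All these quantities are thus at most $A_1\|x^1\|^2+s_1\|u^1\|^2=c$, which proves \eqref{eq:rate}. Finally, \eqref{eq:prox} gives $\|x_R^k\|/\gamma_k\le\|q^k-K^*u^k\|\le\|q^k\|+\|u^k\|\le\sqrt{2c}$.
\end{proof}

\section{Derivation of the Distributed Rates}\label{sec:distproof}

\subsection{The Distributed PD3O Algorithm}

In this subsection, $\mu_F$ denotes a strong convexity constant of the average $\frac1M\sum_mF_m$, and we identify $\mathcal S$ isometrically with $\mathcal X$.

\begin{theorem}[rate of accelerated distributed PD3O]\label{th:dpd3o}
Assume $\mu_F+\mu_R>0$ and $\eta\ge\|\sum_m\omega_mK_m^*K_m\|$. Use the stepsizes \eqref{eq:rule}, with any $\kappa\in(0,1)$ and any $\gamma_0>0$. Then there is $\hat c>0$ such that, for all $k\ge1$,
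\[
\|x^k-x^\star\|^2\le\gamma_k^2\,\hat c=O(1/k^2).
\]
\end{theorem}

This contains \cite[Theorem~7]{cmr}. Indeed, $0<1-\gamma_{k+1}\nu\le1$ by \eqref{eq:A}, so \eqref{eq:printed} follows. That theorem also restricts $\gamma_0$, and requires the stronger condition $\eta\ge\max_m\|K_m\|^2$ unless all the $F_m$ coincide.

\begin{proof}
Normalize the product problem as in Section~\ref{sec:norm}, which preserves $\mathcal S$, and drop the hats. For $x\in\mathcal S$, strong convexity of the average gives $\langle\nabla F(x),x\rangle\ge\mu_F\|x\|^2$. The stepsize limit was proved without any restriction on $\gamma_0$. Since $x^k\in\mathcal S$ and $\gamma_k\to0$, inequality \eqref{eq:grad} holds at $x=x^k$ for all large $k$. As $\gamma_k^2A_k\to1$, it suffices to bound
\[
V_k\coloneqq\|v^k\|^2+A_k\|x^k\|^2.
\]
If the original data satisfy $\eta\ge\max_m\|K_m\|^2$, then $\|K\|\le1$, and Section~\ref{sec:pd3o} shows that $V_k$ is eventually nonincreasing. This settles that case.

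In general, we only know that the quadratic form $Q(z)=\|z\|^2-\|Kz\|^2$ is nonnegative on $\mathcal S$. Below, $k$ is large and the constants $C_i$ do not depend on $k$. Write
\[
x^{k+1}/\gamma_k-q^k=d^k+g^k,\qquad d^k=(x^{k+1}-x^k)/\gamma_k\in\mathcal S,\qquad g^k=\nabla F(x^k).
\]
As applied in Section~\ref{sec:pd3o}, the proof of Lemma~\ref{lem} discards $Q(b'-b)$ in its first step and $\|p-a\|^2$ in its last. Keeping both terms, we need no bound on $\|K\|$, and we get
\begin{align}
V_{k+1}&\le V_k-\|u^k-v^k\|^2-Q(d^k+g^k)\notag\\
&\le V_k-\|u^k-v^k\|^2-Q(d^k)+C_1\|g^k\|\big(\|d^k\|+\|g^k\|\big).\label{eq:defect}
\end{align}
To bound $d^k$, note that the $x$-update and the definition of $v^k$ give
\[
-d^k-g^k-K^*u^k\in\partial R(x^{k+1}),\qquad
-(I-K^*K)(d^{k-1}+g^{k-1})-K^*v^k\in\partial R(x^k).
\]
By monotonicity of $\partial R$,
\[
\|d^k\|^2\le\big\langle d^k,(I-K^*K)(d^{k-1}+g^{k-1})-g^k\big\rangle-\langle Kd^k,u^k-v^k\rangle.
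\]
Apply the Cauchy--Schwarz inequality for $Q$ on $\mathcal S$, together with $Q(d^k)\le\|d^k\|^2$ and $\|Kd^k\|\le\|d^k\|$:
\[
\|d^k\|\le Q(d^{k-1})^{1/2}+\|u^k-v^k\|+C_2\big(\|g^{k-1}\|+\|g^k\|\big).
\]
Insert this in \eqref{eq:defect} and use Young's inequality. Then $W_k\coloneqq V_k+Q(d^{k-1})\ge V_k$ satisfies
\[
W_{k+1}\le W_k+C_3\big(\|g^{k-1}\|^2+\|g^k\|^2\big)\le(1+C_4\gamma_{k-1}^2)\max(W_{k-1},W_k),
\]
because $\|g^k\|^2\le L_{\widehat F}^2\|x^k\|^2\le2L_{\widehat F}^2\gamma_k^2V_k$. Since $\sum_k\gamma_k^2<\infty$, the sequence $W_k$ is bounded, and so is $V_k$.
\end{proof}

\subsection{The Distributed PDDY Algorithm}

\begin{theorem}[rate of accelerated distributed PDDY]\label{th:dpddy}
With the constants \eqref{eq:hat}, assume $\mu_{\widehat F}+\mu_R>0$, $\eta\ge\|\widehat K\|^2$, $\kappa\in(0,1)$ and $0<\gamma_0<2(1-\kappa)/L_{\widehat F}$. Use the stepsizes \eqref{eq:rule} with $\nu=\kappa\mu_{\widehat F}$. Then there is $\hat c>0$ such that, for all $k\ge1$,
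\[
\sum_{m=1}^M\omega_m\|x_m^k-x^\star\|^2\le\frac{\gamma_k^2}{1-2\gamma_k\nu}\,\hat c,
\qquad \|x_R^k-x^\star\|^2\le2\gamma_k^2\,\hat c.
\]
Both bounds are $O(1/k^2)$.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:pddy} to the product problem of Section~\ref{sec:dist}.
\end{proof}

With $\mu_R=0$ and Remark~\ref{rem:form}, this gives \cite[Theorem~10]{cmr}. The alternative threshold on $\eta$ mentioned there applies only when all the $F_m$ vanish, which the hypothesis $\mu_{\widehat F}>0$ of that theorem excludes.

\begin{thebibliography}{99}

\bibitem{bc} H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. 2nd edition, Springer, 2017.

\bibitem{cp} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision}, 40:120--145, 2011.

\bibitem{smpm} L.~Condat, E.~Gasanov, and P.~Richt\'arik. The stochastic multi-proximal method for nonsmooth optimization. arXiv:2505.12409, 2025.

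\bibitem{cmr} L.~Condat, G.~Malinovsky, and P.~Richt\'arik. Distributed proximal splitting algorithms with rates and acceleration. \emph{Front. Signal Process.}, 1:776825, 2022. arXiv:2010.00952.

\bibitem{randprox} L.~Condat and P.~Richt\'arik. RandProx: Primal--dual optimization algorithms with randomized proximal updates. In \emph{Proc. ICLR}, 2023. arXiv:2207.12891.

\bibitem{apapc} L.~Condat, A.~Sadiev, and P.~Richt\'arik. A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245, 2026.

\bibitem{daiyan} S.~Dai and M.~Yan. Unified ergodic primal-dual gap rates with unhalved primal stepsizes. arXiv:2606.21482, 2026.

\bibitem{dy} D.~Davis and W.~Yin. A three-operator splitting scheme and its optimization applications. \emph{Set-Valued Var. Anal.}, 25:829--858, 2017. arXiv:1504.01032.

\bibitem{tripd} P.~Latafat, N.~M. Freris, and P.~Patrinos. A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization. \emph{IEEE Trans. Automat. Control}, 64, 2019. arXiv:1706.02882.

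\bibitem{afba} P.~Latafat and P.~Patrinos. Asymmetric forward--backward--adjoint splitting for solving monotone inclusions involving three operators. \emph{Comput. Optim. Appl.}, 68:57--93, 2017.

\bibitem{liyan} Y.~Li and M.~Yan. On the improved conditions for some primal-dual algorithms. arXiv:2201.00139, 2022.

\bibitem{ov} D.~O'Connor and L.~Vandenberghe. On the equivalence of the primal-dual hybrid gradient method and Douglas--Rachford splitting. \emph{Math. Program.}, 179:85--108, 2020.

\bibitem{recipe} A.~Sadiev, L.~Condat, and P.~Richt\'arik. A unified primal-dual recipe for accelerating three-operator splitting methods. arXiv:2605.26985, 2026.

\bibitem{salim} A.~Salim, L.~Condat, K.~Mishchenko, and P.~Richt\'arik. Dualize, split, randomize: Toward fast nonsmooth optimization algorithms. \emph{J. Optim. Theory Appl.}, 195:102--130, 2022. arXiv:2004.02635.

\bibitem{yan} M.~Yan. A new primal-dual algorithm for minimizing the sum of three functions with a linear operator. \emph{J. Sci. Comput.}, 76:1698--1717, 2018.

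\end{thebibliography}

\end{document}
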